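# Exact Competitive Wiener Filtering With Unstructured Signal, Noise, and Channel Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear estimators that minimize the worst case regret in mean-squared error (MSE) under signal and noise covariance bounds have been derived for a known model matrix whose singular vectors diagonalize both covariances. Here we treat the Wiener filtering problem, with the channel and both covariances uncertain. The nominal channel and the covariance bounds are time invariant, and the noise covariance is bounded away from zero. The perturbations are unstructured: they may be nonstationary, and that of the channel may be noncausal. The regret is measured at a given time instant. For causal filtering, prediction, and smoothing, we show that the minimax difference and ratio regret problems reduce, with no gap, to convex problems in five square matrices of the size of the estimated vector. The minimax value is approached by pairs of equally likely models. Consequently, if only means and covariances are constrained, no nonlinear estimator improves on the best linear one. For rational data, the value is that of a finite semidefinite program, and the optimal filter is rational. If the channel and one of the covariances are known, the optimal filter is an explicit weighted average of two Wiener filters.

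**Index Terms**—Covariance uncertainty, Kalman filtering, minimax regret, semidefinite programming, Wiener filtering.

## I. INTRODUCTION

A Wiener filter is optimal for the model for which it was designed, and that model is seldom known exactly. The classical remedy is to minimize the worst case mean-squared error (MSE) over a class of models [4], [5]. Such a design is governed by the least favorable member of the class, and can be far from optimal for the others. Competitive estimation minimizes instead the worst case *regret*: the difference, or the ratio, between the MSE of the estimator and that of the best linear estimator for the true model.

Eldar and Merhav [2], [3] solved both regret problems for the finite-dimensional model $y=Hx+w$ with an uncertain signal covariance. Eldar [1] allowed the noise covariance to be uncertain as well. The regret results of [1] require that $H$ be known and that its singular vectors be eigenvectors of the covariances, so that the model splits into scalar channels. For the *unstructured* model, in which only the spectral norms of the perturbations of $H$ and of the two covariances are bounded, [1] treats the worst case MSE but not the regret. The splitting also leaves no room for a causality constraint.

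Later work relaxed these assumptions by modifying the criterion [6], or by linearizing the optimal MSE in the channel perturbation [7]. For white noises with uncertain covariance matrices, regret criteria go back to D'Appolito and Hutchinson [8]. The regret-optimal filters of [9], [10] assume a known model and compete with a noncausal estimator. Over Wasserstein balls, Nietert and Kuhn [11] give an exact convex formulation of static minimax regret regression, and Kargin *et al.* [12] minimize the worst case MSE of a causal filter, whose optimal form is not rational. Fiechtner and Blanchet [13] obtain a semidefinite program (SDP) for minimax regret affine control with independent, identically distributed disturbances, and show that nonlinear policies can do better there.

In this paper we solve both regret problems exactly for the unstructured model of [1], when the nominal channel and the covariance bounds are time invariant. The channel and both covariances may be uncertain simultaneously, the processes may be vector valued with noncommuting spectra, and the filter may be required to be causal.

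After formulating the problem in Section II, we reduce it in Section III to a finite-dimensional convex problem. We also show that two equally likely models suffice to approach the minimax value, and deduce that linear filters are minimax among all estimators when only means and covariances are constrained. In Section IV we show that for rational data the convex problem is a finite SDP, and that the optimal filter is rational. Section V treats a known channel with a single covariance band. There the minimax difference and ratio regrets are

$$
(Q_U-Q_L)\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\qquad\text{and}\qquad
\left(\frac{1+\sqrt{\kappa\mu}}{\sqrt\kappa+\sqrt\mu}\right)^2,
$$

where $Q_L,Q_U$ are the optimal MSEs at the two ends of the band, $\mu=Q_U/Q_L$, and $\kappa$ is the peak ratio of the two output spectra. Section VI gives an example.

Our lower bound uses widely separated time shifts to convexify quadratic constraints. This idea is due to Yakubovich [14] and to Megretski and Treil [15]. We also use Parrott's completion theorem [16] and the storage functions of Willems [17]. What makes these tools applicable is an exact description of the regret by five quadratic matrix constraints that do not involve the filter being designed.

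Two features of the setting are needed for our lower bounds. The perturbations are arbitrary operators within their bounds, as in the unstructured model of [1], and the regret is evaluated at each time instant separately. If the perturbations are known to be stationary or causal, or if the MSEs are averaged over time, our values remain valid guarantees, but we do not claim that they are optimal.

## II. PROBLEM FORMULATION AND UNCERTAINTY MODEL

All sequences are real, and $(\cdot)^*$ denotes the adjoint. We write $\ell^{m\times p}$ for the square-summable sequences $(a_t)_{t\in\mathbb Z}$ of $m\times p$ matrices, and regard such a sequence as a matrix with $m$ infinitely long rows. Thus $ab^*$ is an $m\times m$ matrix. We put

$$\langle a,b\rangle=\mathrm{Tr}(ab^*),\qquad |a|^2=\langle a,a\rangle,\qquad |a|_C^2=\mathrm{Tr}(aCa^*).$$

Operators are bounded, doubly infinite block matrices, with spectral norm $\|\cdot\|$ and the semidefinite order. An operator is *Toeplitz* if it commutes with time shifts.

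We observe

$$y=Hx+w, \tag{1}$$

where $x_t\in\mathbb R^p$ and $w_t\in\mathbb R^n$ are zero-mean, mutually uncorrelated processes with covariance operators $C_x$ and $C_w$. The goal is to estimate $s=Fx\in\mathbb R^m$, for a given $F\in\ell^{m\times p}$, from $\{y_t:t\le\tau\}$. For $s=x_0$, the choices $\tau=0$, $\tau<0$, and $0<\tau\le\infty$ give filtering, prediction, and smoothing. A stable state-space model is obtained by taking $x$ to be the process noise and $s$ the current state.

A linear estimator is $\hat s=gy$, where $g$ belongs to

$$\mathcal G=\{g\in\ell^{m\times n}:g_t=0\text{ for }t>\tau\}.$$

The orthogonal projection onto $\mathcal G$ is denoted by $\Pi$.

*Unstructured Uncertainty:* The model $\theta=(H,C_x,C_w)$ ranges over the set $\mathcal S$ defined by

$$\|H-\tilde H\|\le\rho,\qquad L_x\le C_x\le U_x,\qquad L_w\le C_w\le U_w. \tag{2}$$

Here $\tilde H,L_x,U_x,L_w,U_w$ are known Toeplitz operators with $0\le L_x\le U_x\ne0$ and $\varepsilon I\le L_w\le U_w$, for some $\varepsilon>0$. The operators $H,C_x,C_w$ need not be Toeplitz. The model of [1, eq. (7)] corresponds to the bounds $\tilde C_x\pm\rho_xI$ and $\tilde C_w\pm\rho_wI$. We write

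$$W_x=U_x-L_x,\qquad W_w=U_w-L_w,\qquad L_w'=L_w-\varepsilon I,$$

and let $\mathcal S_0\subset\mathcal S$ consist of the models for which $H-\tilde H$, $C_x-L_x$, and $C_w-L_w$ have finite rank.

The MSE of $g$, and the MSE of the Wiener filter that knows $\theta$, are

$$\mathcal Q(g,\theta)=|F-gH|_{C_x}^2+|g|_{C_w}^2,\qquad \mathrm{MSE}^0(\theta)=\min_{k\in\mathcal G}\mathcal Q(k,\theta). \tag{3}$$

For $\gamma\ge0$ define

$$\mathcal R_\gamma(g)=\sup_{\theta\in\mathcal S}\{\mathcal Q(g,\theta)-\gamma\,\mathrm{MSE}^0(\theta)\},\qquad V(\gamma)=\min_{g\in\mathcal G}\mathcal R_\gamma(g). \tag{4}$$

The function $\mathcal R_\gamma(g)-\varepsilon|g|^2$ is convex and continuous. Hence there is a unique minimizer $g_\gamma$, and

$$\mathcal R_\gamma(g)\ge V(\gamma)+\varepsilon|g-g_\gamma|^2. \tag{5}$$

Since $\mathcal S$ is shift invariant, the time-invariant filter defined by $g_\gamma$ is minimax at every instant.

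The choice $\gamma=1$ gives the difference regret, and $\gamma=0$ gives the worst case MSE. For the ratio regret we assume $|F|_{L_x}>0$. The inequality

$$|F|_{L_x}\le|F-kH|_{L_x}+\|H\|\,\|L_x\|^{1/2}|k|$$

then shows that $\mathrm{MSE}^0$ is bounded away from zero on $\mathcal S$. It is also bounded above. Therefore $V$ is continuous and decreases strictly to $-\infty$, with $V(1)\ge0$. The worst case ratio of $g$ is at most $\gamma$ exactly when $\mathcal R_\gamma(g)\le0$. As in [1, Sec. V-A], the minimax ratio is thus the unique zero $\hat\gamma$ of $V$, and the optimal filter is $g_{\hat\gamma}$.

## III. MINIMAX REGRET FILTER

### A. Exact Convex Formulation

For $\gamma>0$, the inner problem in (4) maximizes a convex function of the covariances. We handle it by recording only how a model acts on finitely many rows.

Let $\mathcal Z$ be the Hilbert space of tuples

$$\zeta=(k,q,r,u_x,v_x,c_x,u_w,v_w,c_w)$$

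with $k\in\mathcal G$, $\;q,u_x,v_x,c_x\in\ell^{m\times p}$, and $r,u_w,v_w,c_w\in\ell^{m\times n}$. If $\rho=0$, we require $q=r=0$. The component $k$ will be the competing filter, and $q,r$ will record the channel perturbation. Put

$$f=F-k\tilde H-q,\qquad z=u_xL_x+v_xW_x,$$

and define

$$\hat g(\zeta)=\varepsilon^{-1}\Pi\big(z\tilde H^*+r-u_wL_w'-v_wW_w\big), \tag{6}$$

$$
\begin{aligned}
J(\zeta)={}&2\langle F,z\rangle-|u_x|_{L_x}^2-|v_x|_{W_x}^2-|u_w|_{L_w'}^2-|v_w|_{W_w}^2\\
&-\gamma\big(|f|_{L_x}^2+|c_x|_{W_x}^2+|k|_{L_w}^2+|c_w|_{W_w}^2\big).
\end{aligned}\tag{7}
$$

Let $K(\zeta)=(K_1,\dots,K_5)$ consist of the $m\times m$ matrices

$$
\begin{gathered}
K_1=(f-c_x)W_xv_x^*,\qquad K_2=(k-c_w)W_wv_w^*,\qquad K_3=qz^*-kr^*,\\
K_4=\rho^2kk^*-qq^*,\qquad K_5=\rho^2zz^*-rr^*.
\end{gathered}\tag{8}
$$

We view $K$ as a point in the Euclidean space of five-tuples of matrices whose last two members are symmetric. Let $\mathcal C$ be the cone in which the first three members vanish and the last two are positive semidefinite. We call $\zeta$ *feasible* if $K(\zeta)\in\mathcal C$.

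A multiplier $M=(M_1,\dots,M_5)$ in the same space is *admissible* if $M_4,M_5\ge0$ and $J+\langle M,K\rangle$ is concave on $\mathcal Z$. We set

$$\mathcal L_M(\zeta)=J(\zeta)+\langle M,K(\zeta)\rangle-\varepsilon|\hat g(\zeta)|^2,\qquad \Lambda(M)=\sup_{\zeta\in\mathcal Z}\mathcal L_M(\zeta). \tag{9}$$

Since $\mathcal L_M$ is affine in $(M,\gamma)$, both the admissible set and $\Lambda$ are jointly convex in $(M,\gamma)$.

**Theorem 1:** Consider the model (1) with the uncertainty set (2), where the nominal channel and the bounds are Toeplitz, $U_x\neq0$, and $L_w\ge\varepsilon I$. For every $\gamma\ge0$,

$$V(\gamma)=\min_{M\text{ admissible}}\Lambda(M) \tag{10}$$

and

$$V(\gamma)=\sup_{\theta_1,\theta_2\in\mathcal S_0}\ \min_{g\in\mathcal G}\ \frac12\sum_{j=1}^2\{\mathcal Q(g,\theta_j)-\gamma\,\mathrm{MSE}^0(\theta_j)\}. \tag{11}$$

Furthermore, if $M$ is admissible, $\Lambda(M)\le V(\gamma)+\delta$, and $\mathcal L_M(\zeta)\ge\Lambda(M)-\delta$, then

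$$|\hat g(\zeta)-g_\gamma|\le2\sqrt{\delta/\varepsilon}. \tag{12}$$

*Proof:* Denote the right side of (11) by $V_2$. It is finite, and $V_2\le V(\gamma)$. The argument has three parts. We first show that the feasible tuples describe the regret exactly. Next, we obtain from each admissible multiplier a filter with $\mathcal R_\gamma\le\Lambda(M)$. Finally, we construct an admissible multiplier with $\Lambda(M)\le V_2$.

For the first part, let

$$\Phi(g,\zeta)=J(\zeta)+\varepsilon|g|^2-2\varepsilon\langle g,\hat g(\zeta)\rangle. \tag{13}$$

**Lemma 1:**

1. For all $g,k\in\mathcal G$ and $\theta\in\mathcal S$, there is a feasible $\zeta$ with $\Phi(g,\zeta)\ge\mathcal Q(g,\theta)-\gamma\mathcal Q(k,\theta)$.
2. For every feasible $\zeta$, there is a $\theta\in\mathcal S_0$ such that $\Phi(g,\zeta)\le\mathcal Q(g,\theta)-\gamma\,\mathrm{MSE}^0(\theta)$ for all $g\in\mathcal G$.

*Proof:* Write $[a,u]_T=2\langle a,uT\rangle-|u|_T^2$. For $T\ge0$ this is at most $|a|_T^2$, with equality at $u=a$. Suppose that

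$$H=\tilde H+\Delta,\qquad q=k\Delta,\qquad r=z\Delta^*, \tag{14}$$

and put $e=F-gH$. Then $f=F-kH$, and

$$
\begin{aligned}
\Phi(g,\zeta)={}&[e,u_x]_{L_x}+[e,v_x]_{W_x}+\varepsilon|g|^2+[g,u_w]_{L_w'}+[g,v_w]_{W_w}\\
&-\gamma\big(|f|_{L_x}^2+|c_x|_{W_x}^2+|k|_{L_w}^2+|c_w|_{W_w}^2\big).
\end{aligned}\tag{15}
$$

To prove the first claim, write $C_x=L_x+W_x^{1/2}XW_x^{1/2}$ with $0\le X\le I$. Let $a=eW_x^{1/2}$ and $b=(F-kH)W_x^{1/2}$. The part of $\mathcal Q(g,\theta)-\gamma\mathcal Q(k,\theta)$ that depends on $X$ is

$$\mathrm{Tr}\big(X(a^*a-\gamma b^*b)\big)\le|aP|^2-\gamma|bP|^2,$$

where $P$ projects onto the positive eigenspace of the finite-rank operator $a^*a-\gamma b^*b$.

The rows of $aP$ and $bP$ are linear combinations of those of $a$ and $b$. We can therefore choose $v_x,c_x$ with $v_xW_x^{1/2}=aP$ and $c_xW_x^{1/2}=bP$. With $q=k\Delta$, this gives

$$K_1=b(I-P)Pa^*=0,\qquad [e,v_x]_{W_x}=|aP|^2,\qquad |c_x|_{W_x}^2=|bP|^2.$$

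Choose $v_w,c_w$ in the same way from $g,k,W_w$. Take $u_x=e$, $u_w=g$, and $r=z\Delta^*$. Then $K_3=0$, and $K_4,K_5\ge0$ because $\|\Delta\|\le\rho$. The claim follows from (15).

For the second claim, we construct a matrix $\Delta$ that acts from the span of the rows of $k,r$ to the span of the rows of $z,q$, and extend it by zero. Split the first space into the row space of $k$ and its complement. Split the second into the row space of $z$ and its complement.

Since $K_4\ge0$, the equation $k\Delta=q$ defines the first block row of $\Delta$, with norm at most $\rho$. Since $K_5\ge0$, the equation $z\Delta^*=r$ defines the first block column, with norm at most $\rho$. The two agree on their common block because $K_3=0$. Parrott's theorem [16] states that the remaining block of a $2\times2$ block matrix can be chosen so that the norm of the matrix is the larger of the norms of its first block row and first block column. Thus (14) holds with a finite-rank $\Delta$ of norm at most $\rho$.

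Now let $P$ project onto the row space of $v_xW_x^{1/2}$, and put $C_x=L_x+W_x^{1/2}PW_x^{1/2}$. For every $e$,

$$[e,v_x]_{W_x}=2\langle eW_x^{1/2}P,\,v_xW_x^{1/2}\rangle-|v_xW_x^{1/2}|^2\le|eW_x^{1/2}P|^2.$$

Also, $K_1=0$ gives $|fW_x^{1/2}P|=|c_xW_x^{1/2}P|\le|c_x|_{W_x}$. Define $C_w$ in the same way. The resulting $\theta\in\mathcal S_0$ does not depend on $g$, and (15) gives

$$\Phi(g,\zeta)\le\mathcal Q(g,\theta)-\gamma\mathcal Q(k,\theta)\le\mathcal Q(g,\theta)-\gamma\,\mathrm{MSE}^0(\theta).\qquad\square$$

For the second part, let $M$ be admissible with $\Lambda(M)<\infty$. Since $\hat g$ is linear, concavity gives, for $0<\alpha<1$,

$$\Lambda(M)\ge(1-\alpha)\mathcal L_M(\zeta')+\alpha\mathcal L_M(\zeta)+\alpha(1-\alpha)\varepsilon|\hat g(\zeta')-\hat g(\zeta)|^2. \tag{16}$$

Taking $\alpha=1/2$ shows that $\hat g$ is Cauchy along a maximizing sequence of $\mathcal L_M$. Call its limit $g_M$. In (16), let $\zeta'$ run through this sequence, subtract $(1-\alpha)\Lambda(M)$, divide by $\alpha$, and let $\alpha\to0$. We obtain

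$$\Lambda(M)\ge\mathcal L_M(\zeta)+\varepsilon|g_M-\hat g(\zeta)|^2=\Phi(g_M,\zeta)+\langle M,K(\zeta)\rangle \tag{17}$$

for all $\zeta$. The last term is nonnegative when $\zeta$ is feasible. By the first claim of Lemma 1,

$$V(\gamma)\le\mathcal R_\gamma(g_M)\le\Lambda(M). \tag{18}$$

The estimate (12) follows from (5), (17), (18), and the triangle inequality.

The third part uses time invariance. We first need to correct tuples that are not feasible.

**Lemma 2:** There is a constant $\lambda_0$ with the following property. For every $\zeta\in\mathcal Z$ and $g'\in\mathcal G$, there is a $b\in\mathcal Z$ such that $\zeta+b$ is feasible, $\langle g',\hat g(b)\rangle=0$, and

$$|b|^2+|J(\zeta+b)-J(\zeta)|\le\lambda_0\,\mathrm{dist}(K(\zeta),\mathcal C).$$

*Proof:* See Appendix A. $\square$

The functions $J$ and $K$ are continuous polynomials of degree at most two. Let $\bar J$ and $\bar K$ be their homogeneous quadratic parts, obtained by setting $F=0$. For $h\in\mathcal Z$, let $h_N$ be $h$ shifted $N$ steps into the past. Then $h_N\in\mathcal Z$, and $h_N\to0$ weakly as $N\to\infty$. Because $\bar J$ and $\bar K$ involve only Toeplitz operators, they take the same values at $h_N$ as at $h$.

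**Lemma 3:** There is a constant $\lambda$ such that, for all $\zeta,h\in\mathcal Z$,

$$J(\zeta)+\bar J(h)-\varepsilon|\hat g(\zeta)|^2\le V_2+\lambda\,\mathrm{dist}\big(K(\zeta)+\bar K(h),\mathcal C\big). \tag{19}$$

*Proof:* By weak convergence, for both signs,

$$J(\zeta\pm h_N)\to J(\zeta)+\bar J(h),\qquad K(\zeta\pm h_N)\to K(\zeta)+\bar K(h).$$

Apply Lemma 2 to $\zeta\pm h_N$ with $g'=\hat g(\zeta)$, obtaining corrections $b_\pm$. Let $\theta_\pm$ be the models that Lemma 1 assigns to the feasible tuples $\zeta\pm h_N+b_\pm$, and put $b=(b_++b_-)/2$.

The terms $\pm h_N$ cancel in the average of $\hat g$. Hence, for every $g$,

$$
\begin{aligned}
\frac12\sum_\pm\{\mathcal Q(g,\theta_\pm)-\gamma\,\mathrm{MSE}^0(\theta_\pm)\}
&\ge\frac12\sum_\pm J(\zeta\pm h_N+b_\pm)+\varepsilon|g|^2-2\varepsilon\langle g,\hat g(\zeta+b)\rangle\\
&\ge\frac12\sum_\pm J(\zeta\pm h_N+b_\pm)-\varepsilon|\hat g(\zeta)|^2-\varepsilon|\hat g(b)|^2,
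\end{aligned}
$$

where we used $\langle\hat g(\zeta),\hat g(b)\rangle=0$. The last expression is therefore at most $V_2$. Using the bounds of Lemma 2 and letting $N\to\infty$ gives (19). $\square$

Let $\mathcal K$ be the closure of the set of pairs $(t,K')$ for which

$$t\le J(\zeta)+\bar J(h)-\varepsilon|\hat g(\zeta)|^2,\qquad K'=K(\zeta)+\bar K(h)$$

for some $\zeta,h\in\mathcal Z$. We claim that $\mathcal K$ is convex. Given $(\zeta,h)$ and $(\zeta',h')$, take

$$\zeta''=\frac{\zeta+\zeta'}2,\qquad h''=\frac{\zeta-\zeta'}2+\frac{h_N+h'_{2N}}{\sqrt2}.$$

As $N\to\infty$, the cross terms between the three summands of $h''$ vanish. Thus

$$J(\zeta'')+\bar J(h'')\to\tfrac12\big(J(\zeta)+\bar J(h)\big)+\tfrac12\big(J(\zeta')+\bar J(h')\big),$$

and likewise for $K$. Since $-\varepsilon|\hat g|^2$ is concave, the closed set $\mathcal K$ contains the midpoint of any two of its points, and is therefore convex.

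By Lemma 3, $\mathcal K$ is disjoint from the open convex set

$$\mathcal O=\{(t,K'):t>V_2+\lambda\,\mathrm{dist}(K',\mathcal C)\}.$$

Separate these two sets by a hyperplane. The set $\mathcal O$ contains points with any prescribed $K'$ and arbitrarily large $t$, so the coefficient of $t$ is positive. After normalization, there are $M$ and $t_0$ such that $t+\langle M,K'\rangle$ is at most $t_0$ on $\mathcal K$ and at least $t_0$ on $\mathcal O$.

The second property gives $V_2+\langle M,K'\rangle\ge t_0$ on the cone $\mathcal C$. Hence $M_4,M_5\ge0$ and $t_0\le V_2$. The first property now reads

$$\mathcal L_M(\zeta)+\bar J(h)+\langle M,\bar K(h)\rangle\le V_2\qquad\text{for all }\zeta,h.$$

Scaling $h$ shows that $\bar J+\langle M,\bar K\rangle\le0$, so $M$ is admissible. Taking $h=0$ gives $\Lambda(M)\le V_2$. Together with (18),

$$V(\gamma)\le\Lambda(M)\le V_2\le V(\gamma),$$

which proves (10) and (11). $\square$

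### B. Interpretation and Finite Records

In the scalar problem of [1, Lemma 5], two of the four corners of the uncertainty region determine the minimax difference regret. Equation (11) shows that two models still suffice for vector processes with an uncertain channel. The two models are built from the same component $\zeta$ and from opposite components $\pm h_N$ in the distant past. A competitor that knows the sign can use these remote observations, whereas the filter being designed cannot.

The same value governs long finite records.

**Corollary 1:** Let $V_T(\gamma)$ be defined as in (3) and (4), with both $g$ and $k$ further restricted to $|t|\le T$. Then $V_T(\gamma)\to V(\gamma)$ as $T\to\infty$.

*Proof:* The restriction can only increase $\mathrm{MSE}^0$, and the MSE of the truncation of $g_\gamma$ converges to $\mathcal Q(g_\gamma,\theta)$ uniformly on $\mathcal S$. Hence $\limsup V_T\le V$. For a fixed pair of models, the restricted optimal MSEs converge to the unrestricted ones, while restricting $g$ can only increase the minimum in (11). Hence $\liminf V_T\ge V$. $\square$

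### C. Nonlinear Estimators

Let $\mathcal P(\theta)$ be the set of all distributions under which $x$ and $w$ have zero mean, are uncorrelated, and have the covariances specified by $\theta$.

**Theorem 2:** Under the assumptions of Theorem 1, every measurable function $\psi$ of $\{y_t:t\le\tau\}$ satisfies

$$\sup_{\theta\in\mathcal S}\ \sup_{\mathcal P(\theta)}\ \big\{E|\psi(y)-s|^2-\gamma\,\mathrm{MSE}^0(\theta)\big\}\ge V(\gamma).$$

Thus $g_1$, and $g_{\hat\gamma}$ when $|F|_{L_x}>0$, are minimax among all estimators for their respective regrets relative to the linear benchmark $\mathrm{MSE}^0$.

*Proof:* See Appendix B. $\square$

The distributions constructed in the proof are not Gaussian.

## IV. SEMIDEFINITE FORMULATION FOR RATIONAL MODELS

By shifting $F$, we may assume that $\tau=0$ or $\tau=\infty$. We call the data *rational of degree* $\nu\ge1$ if there is a scalar Toeplitz operator $D$, whose symbol is a strictly positive trigonometric polynomial of degree at most $\nu$, such that

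- $\tilde HD$, $L_xD$, $U_xD$, $L_wD$, and $U_wD$ have bandwidth at most $\nu$;
- $FD$ is supported on $|t|\le\nu$.

This holds for some $\nu$ whenever the Fourier transforms of the data are rational and have no poles on the unit circle.

**Theorem 3:** Consider the setting of Theorem 1, with data that are rational of degree $\nu$.

1. The conditions that $M$ be admissible and that $\Lambda(M)\le t$ are equivalent to $M_4,M_5\ge0$ together with six linear matrix inequalities (LMIs) of size $O(\nu m(n+p))$. The LMIs are affine in $M,t,\gamma$ and four auxiliary symmetric matrices. Consequently $V(\gamma)$ is the value of an SDP, and so is the minimax ratio $\hat\gamma$ when $|F|_{L_x}>0$.
2. The optimal filter $g_\gamma$ is rational and stable. Each of the two halves of its impulse response satisfies a linear recurrence of order $O(\nu m(n+p))$ with scalar coefficients.

*Proof:* We first change variables so that all of the quadratic forms become banded. Write each component of $\zeta$ other than $k$ as an arbitrary square-summable sequence times $D^3$. This is possible because $D$ is invertible. If $\tau=\infty$, do the same for $k$. If $\tau=0$, write

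$$k=k^0+\tilde kD^3, \tag{20}$$

where $\tilde k$ is supported on times at most $-3\nu$ and $k^0$ is supported on $(-6\nu,0]$. Every sequence of this form lies in $\mathcal G$. Conversely, given $k\in\mathcal G$, let $\tilde k$ be the restriction of $kD^{-3}$ to times at most $-3\nu$. Then $k-\tilde kD^3$ has the support required of $k^0$.

Collect the new variables at time $i$ in a vector $\xi_i$ of length $m(4p+5n)$, treating unused entries of $\tilde k$ as dummy variables. Each term of $J$, $K$, and $\hat g$ contains at most three factors from the data, and $D$ commutes with every Toeplitz operator. Thus $D^3$ clears all denominators.

It follows that the terms of $\mathcal L_M$ that are linear in $\xi$, or that couple $\xi$ to $k^0$, involve only $|i|\le9\nu$. The part that is quadratic in $\xi$ has bandwidth $\beta=6\nu$. Away from the origin it is Toeplitz on each half-line; the half-lines differ only because of $\Pi$ and the support of $\tilde k$.

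Homogenize $\mathcal L_M-t$ by means of one scalar variable, and let $\omega$ consist of this variable and $k^0$. Group the products of entries of $\xi$ by the index that is farther from the origin. With $N=10\nu$, the result has the form

$$
\begin{aligned}
\mathcal A_0(\omega,\xi_{-N},\dots,\xi_N)&+\sum_{i>N}\mathcal A_+(\xi_{i-\beta},\dots,\xi_i)\\
&+\sum_{i>N}\mathcal A_-(\xi_{-i+\beta},\dots,\xi_{-i}),
\end{aligned}\tag{21}
$$

where $\mathcal A_0,\mathcal A_\pm$ are finite-dimensional quadratic forms with coefficients affine in $(M,t,\gamma)$. The form $\bar J+\langle M,\bar K\rangle$ has the same structure.

**Lemma 4:** The form (21) is nonpositive for all $\omega$ and all square-summable $\xi$ if and only if there are quadratic forms $P_+,P_-$ such that

$$\mathcal A_\pm(a_0,\dots,a_\beta)+P_\pm(a_1,\dots,a_\beta)-P_\pm(a_0,\dots,a_{\beta-1})\le0 \tag{22}$$

and

$$\mathcal A_0+P_+(\xi_{N-\beta+1},\dots,\xi_N)+P_-(\xi_{-N+\beta-1},\dots,\xi_{-N})\le0 \tag{23}$$

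for all values of the arguments.

*Proof:* See Appendix C. $\square$

Conditions (22) and (23) are three LMIs. Applying the lemma to $\mathcal L_M-t$ and to $\bar J+\langle M,\bar K\rangle$ gives the six LMIs of the theorem. By (10), minimizing $t$ gives $V(\gamma)$. Since the minimum in (10) is attained, minimizing $\gamma\ge1$ with $t=0$ gives $\hat\gamma$.

For the second claim, fix an optimal $M$. For $\delta>0$, the function $\mathcal L_M-\delta(|k^0|^2+|\xi|^2)$ is strongly concave and has a unique maximizer. Let $\zeta^\delta$ be the corresponding tuple. As $\delta\to0$ we have $\mathcal L_M(\zeta^\delta)\to\Lambda(M)$, so $\hat g(\zeta^\delta)\to g_\gamma$ by (12).

Beyond any index $i\ge N$, on either half-line, the maximizer must maximize the remaining sum given its last $\beta$ entries. This strongly concave problem is the same for all $i$, and its solution is linear in those entries. Therefore the window of the last $\beta$ entries evolves through multiplication by a fixed matrix of size $\beta m(4p+5n)$. From index $N$ onward, the coefficients of $\hat g(\zeta^\delta)$ are a fixed linear function of such a window.

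By the Cayley–Hamilton theorem, each half $(a_i)_{i\ge0}$ of $\hat g(\zeta^\delta)$ thus satisfies

$$\sum_{j=0}^{R}\alpha_ja_{i+j}=0\qquad\text{for all }i\ge0,$$

for some unit vector $\alpha$. The order $R=O(\nu m(n+p))$ does not depend on $\delta$. Along a subsequence on which $\alpha$ converges, the recurrence passes to the limit $g_\gamma$. Finally, a square-summable solution of a nontrivial linear recurrence decays exponentially. $\square$

The filter is thus designed in two steps. The SDP gives $M$. An unconstrained linear-quadratic problem then gives $\zeta$ and the filter $\hat g(\zeta)$, whose accuracy is certified by (12).

## V. CLOSED-FORM FILTERS FOR A SINGLE BAND

### A. Time-Invariant Models

Suppose now that $H=\tilde H$ is known, and that the joint covariance $C$ of $(x,w)$ ranges over

$$L\le C\le U,\qquad L=\mathrm{diag}(L_x,L_w),\quad U=\mathrm{diag}(U_x,U_w). \tag{24}$$

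If $U_x=L_x$ or $U_w=L_w$, then (24) forces the cross covariance to vanish, and coincides with (2) for $\rho=0$. If both covariances are uncertain, then (24) enlarges (2) by allowing the signal and noise to be correlated. The MSE of $g$ is $|e(g)|_C^2$, where $e(g)=[F-gH,\,-g]$. In this section, $V(\gamma)$ and $g_\gamma$ refer to the set (24).

Let $g_L,g_U\in\mathcal G$ be the Wiener filters for $C=L$ and $C=U$, and let $Q_L,Q_U$ be their MSEs under these covariances. Let $Y_L(\cdot)$ and $Y_U(\cdot)$ be the spectral densities of $y$ in the two cases, and put

$$\kappa=\operatorname*{ess\,sup}_{\phi}\ \lambda_{\max}\big(Y_L(\phi)^{-1}Y_U(\phi)\big). \tag{25}$$

**Theorem 4:** Let $H$ be known and Toeplitz, let $C$ range over (24) with bounds as in Section II, and suppose that $\kappa>1$. Then the minimax difference regret filter and its worst case regret are

$$g_1=\frac{\sqrt\kappa\,g_U+g_L}{\sqrt\kappa+1},\qquad V(1)=(Q_U-Q_L)\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{26}$$

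If $Q_L>0$ and $\mu=Q_U/Q_L$, then the minimax ratio regret filter and its worst case ratio are

$$g_{\hat\gamma}=\frac{\sqrt\kappa\,g_U+\sqrt\mu\,g_L}{\sqrt\kappa+\sqrt\mu},\qquad \hat\gamma=\left(\frac{1+\sqrt{\kappa\mu}}{\sqrt\kappa+\sqrt\mu}\right)^2. \tag{27}$$

*Proof:* We show that, for $1\le\gamma\le\kappa$,

$$V(\gamma)=\frac{(\sqrt\kappa-\sqrt\gamma)^2Q_U-(\sqrt{\gamma\kappa}-1)^2Q_L}{\kappa-1}, \tag{28}$$

and that the optimal filter is

$$g=g_L+a(g_U-g_L),\qquad a=\frac{\kappa-\sqrt{\gamma\kappa}}{\kappa-1}. \tag{29}$$

Setting $\gamma=1$ then gives (26). The value $\hat\gamma$ in (27) lies in $[1,\kappa)$ and makes (28) vanish, which gives (27).

Let $v$ denote the right side of (28). Put $W=U-L$, $e_L=e(g_L)$, $e_U=e(g_U)$, and

$$\mathcal N=\{k[H,\ I]:k\in\mathcal G\}.$$

The errors of the linear filters form the affine space $e_L+\mathcal N$. By the orthogonality principle and (25),

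$$e_LLh^*=0,\qquad e_UUh^*=0,\qquad |h|_U^2\le\kappa|h|_L^2\qquad(h\in\mathcal N). \tag{30}$$

The constant $\kappa$ cannot be reduced, because any finitely supported $k$ can be shifted into $\mathcal G$.

Set $\sigma=\sqrt{\gamma/\kappa}$ and $b=\kappa/(\kappa-1)=(1-\sigma^2/\gamma)^{-1}$, so that $a=b(1-\sigma)$. Let $e$ be the error of the filter (29). The error of an arbitrary competitor can be written as

$$f=e_L+\frac{\sigma a}{\gamma}(e_U-e_L)+h,\qquad h\in\mathcal N.$$

Then

$$e':=e-\sigma f=(1-\sigma)e_U-\sigma h,\qquad f':=f-\frac\sigma\gamma e=\Big(1-\frac\sigma\gamma\Big)e_L+h. \tag{31}$$

Expanding the squares and using (30), we have for every $C$ in (24)

$$
\begin{aligned}
|e|_C^2-\gamma|f|_C^2&=b\big(|e'|_C^2-\gamma|f'|_C^2\big)\\
&\le b\big(|e'|_U^2-\gamma|f'|_L^2\big)\\
&=v-b\gamma\big(|h|_L^2-\kappa^{-1}|h|_U^2\big)\le v.
\end{aligned}\tag{32}
$$

This proves $\mathcal R_\gamma(g)\le v$.

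For the converse, suppose that $f'W(e')^*=0$. Let $P$ project onto the row space of $e'W^{1/2}$, and take $C=L+W^{1/2}PW^{1/2}$. Then $e'C=e'U$ and $f'C=f'L$, so the first inequality in (32) is an equality. Since $e=b(e'+\sigma f')$, we also have

$$eC=b(e'U+\sigma f'L). \tag{33}$$

We now choose $h$ so that this condition holds for both $h$ and $-h$. Since $e_U-e_L\in\mathcal N$, (30) gives

$$\Sigma:=e_LWe_U^*=e_UUe_U^*-e_LLe_L^*\ge0,$$

where the inequality follows from $e_UUe_U^*\ge e_ULe_U^*\ge e_LLe_L^*$.

Fix $1<\kappa'<\kappa$. There is a row of an element of $\mathcal N$ on which the form $W-(\kappa'-1)L$ is positive. Taking $3m$ widely separated shifts of this row into the past gives a $3m$-dimensional space on which the form is positive definite. On this space impose the $2m$ conditions of $W$-orthogonality to the rows of $e_L$ and $e_U$. At least $m$ dimensions remain, so we can choose from them $\varphi\in\mathcal N$ with $\varphi W\varphi^*=I$. Let

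$$h=\Big(\sigma^{-1}(1-\sigma)(1-\sigma/\gamma)\,\Sigma\Big)^{1/2}\varphi.$$

By (31), $f'W(e')^*=0$ for both $h$ and $-h$. Let $C_\pm$ be the corresponding covariances.

In the sum of the two versions of (33), the terms in $h$ cancel. By (30), $e(C_++C_-)$ is then orthogonal to $\mathcal N$. Thus the filter (29) minimizes the average MSE under $C_+$ and $C_-$, and (32) gives

$$V(\gamma)\ge v-b\gamma\big(|h|_L^2-\kappa^{-1}|h|_U^2\big)=v-\gamma\Big(|h|_L^2-\frac{|h|_W^2}{\kappa-1}\Big).$$

Here $|h|_W^2$ does not depend on $\kappa'$, and $|h|_L^2\le|h|_W^2/(\kappa'-1)$. Letting $\kappa'\to\kappa$ gives $V(\gamma)\ge v$. $\square$

For a state-space model, (26) and (27) are implemented by running two ordinary Kalman filters and averaging their outputs with fixed weights. If $U=\kappa L$, then $g_L=g_U$ and $\mu=\kappa$. In this case $\hat\gamma$ is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$, familiar from the efficiency of least squares [18].

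### B. Arbitrary Finite Matrices

For a scalar target, the closed form needs no time invariance. In this setting, the set of Wiener estimates that arise from a band of prior covariances was studied by Leamer [19].

**Corollary 2:** Let $x$ and $w$ be finite vectors, let $H$ be an arbitrary known matrix, and let $m=1$. Suppose that $C$ ranges over (24) with $L_w>0$. If the covariance matrices $Y_L,Y_U$ of $y$ satisfy $\kappa=\lambda_{\max}(Y_L^{-1}Y_U)>1$, then the conclusions of Theorem 4 hold.

*Proof:* The bound (32) is unchanged. Choose a nonzero $h_0\in\mathcal N$ with $|h_0|_U^2=\kappa|h_0|_L^2$, and put $h=\alpha h_0$. Then $f'W(e')^*$ is a quadratic polynomial in $\alpha$. Its leading coefficient is $-\sigma|h_0|_W^2<0$, and its constant term is $(1-\sigma)(1-\sigma/\gamma)\Sigma\ge0$. It therefore has real roots $\alpha_-\le0\le\alpha_+$.

At each root, the covariance constructed above gives equality throughout (32). Assign probabilities to the two roots so that their mean is zero. By (30) and (33), the filter (29) minimizes the resulting average MSE. Hence $V(\gamma)=v$. $\square$

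For a single scalar channel with known signal variance, (26) and (29) reduce to equation (72) and to the first case of equation (100) in [1].

## VI. PERFORMANCE ANALYSIS

Consider causal estimation of $x_t$ from $y_t=x_t+w_t$. The signal is a first-order autoregressive process with $E(x_ix_j)=0.8^{|i-j|}$, and the noise is known only to satisfy $\frac2{27}I\le C_w\le I$. The Kalman filters for the two ends of the band are

$$\hat x_t^L=\tfrac18\hat x_{t-1}^L+\tfrac{27}{32}y_t,\qquad \hat x_t^U=\tfrac12\hat x_{t-1}^U+\tfrac38y_t,$$

with $Q_L=1/16$ and $Q_U=3/8$, so that $\mu=6$. The minimum of the signal spectrum is $1/9$, which gives

$$\kappa=\frac{1/9+1}{1/9+2/27}=6.$$

By Theorem 4, the minimax ratio regret estimate is the plain average $(\hat x_t^L+\hat x_t^U)/2$. At every time and for every noise covariance in the band, its MSE is at most $49/24\approx2.04$ times that of the optimal linear filter. The minimax MSE filter is $\hat x_t^U$, and its ratio is already $29/9\approx3.22$ for white noise of variance $2/27$.

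The minimax difference regret is $(7-2\sqrt6)/16\approx0.131$. It is attained by $(\sqrt6\,\hat x_t^U+\hat x_t^L)/(\sqrt6+1)$.

## VII. CONCLUSION

We solved the minimax difference and ratio regret filtering problems for a time-invariant nominal model with unstructured uncertainty in the channel and in both covariances, where the regret is measured at a given instant. Time invariance takes the place of the common eigenvectors assumed in [1]–[3]. It makes a relaxation with five matrix multipliers exact, and it reduces the adversary to two equally likely models. For rational data, the value is given by an SDP and the optimal filter is rational. For a known channel and a single band, the optimal filter is a weighted average of two Wiener filters.

Our lower bounds do not extend to stationary perturbations, to causal channel perturbations, or to time-averaged regret. The vector problem for general finite matrices is also not settled here.

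## APPENDIX A: PROOF OF LEMMA 2

We use the following observation. Let $T\ge0$ be a nonzero Toeplitz operator. Its spectral subspace for the interval $[\|T\|/2,\|T\|]$ is nonzero and shift invariant. This subspace is infinite dimensional, since shifts preserve norms and converge weakly to zero. Hence, given any finite set of rows, there is a $\varphi$ with $m$ rows orthogonal to all of them such that

$$\varphi T\varphi^*=I,\qquad |\varphi|^2\le2m/\|T\|. \tag{34}$$

For $T=I$, we can also take $\varphi\in\mathcal G$.

Call an increment $h$ *neutral* at a tuple if the derivatives of $J$ and $K$ at that tuple vanish in the direction $h$, and $\langle g',\hat g(h)\rangle=0$. These are finitely many continuous linear conditions. A neutral increment changes $J$ by exactly $\bar J(h)$ and $K$ by exactly $\bar K(h)$. Both changes are $O(|h|^2)$, with constants that do not depend on the tuple.

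We make five successive increments. In each, every nonzero component is an $m\times m$ matrix times one $\varphi$ satisfying (34). By choosing the rows of $\varphi$ orthogonal to a suitable finite set, we make the increment neutral at the current tuple, whatever these matrices are. Below, $K_i$ denotes the current value, and a step is skipped if its constraint already holds. In particular, Step 1 is skipped if $W_x=0$, Step 2 if $W_w=0$, and Steps 3–5 if $\rho=0$.

1. Take $T=W_x$ and $\alpha=|K_1|^{1/2}$. Add $\alpha\varphi$ to $v_x$ and $K_1\varphi/\alpha$ to $c_x$. Then $\bar K_1(h)=-K_1$.
2. Do the same with $W_w,K_2,v_w,c_w$. Then $\bar K_2(h)=-K_2$ and $\bar K_1(h)=0$.
3. Take $T=I$, $\varphi\in\mathcal G$, and $\alpha=|K_3|^{1/2}$. Add $\alpha\varphi$ to $r$ and $K_3\varphi/\alpha$ to $k$. Then $\bar K_3(h)=-K_3$ and $\bar K_1(h)=\bar K_2(h)=0$.
4. Take $T=I$, $\varphi\in\mathcal G$, and $\alpha^2=-\lambda_{\min}(K_4)$. Add $\alpha\varphi/\rho$ to $k$. Then $\bar K_4(h)=\alpha^2I$, and the other $\bar K_i(h)$ vanish.
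5. Take $T=U_x^2$ and $\alpha^2=-\lambda_{\min}(K_5)$. Add $\alpha\varphi/\rho$ to both $u_x$ and $v_x$, so that $z$ changes by $\alpha\varphi U_x/\rho$. Then $\bar K_5(h)=\alpha^2I$, and the other $\bar K_i(h)$ vanish.

Each step enforces one constraint and preserves the earlier ones. Its squared norm, and hence its effect on $J$ and $K$, is at most a constant times the current distance of $K$ from $\mathcal C$. This distance therefore grows by at most a constant factor in each step. The sum $b$ of the five increments has all of the stated properties. $\square$

## APPENDIX B: PROOF OF THEOREM 2

Fix $\theta_1,\theta_2\in\mathcal S_0$. We construct distributions in $\mathcal P(\theta_1)$ and $\mathcal P(\theta_2)$ such that, when $j\in\{1,2\}$ is drawn uniformly, the conditional mean of $s$ given the observations is a linear filter in $\mathcal G$. The average MSE of any $\psi$ is then at least $\min_g\frac12\sum_j\mathcal Q(g,\theta_j)$, and the theorem follows from (11).

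Let $Y_j$ be the covariance of $\{y_t:t\le\tau\}$ under $\theta_j$, and let $k_j$ be the corresponding Wiener filter. Each $Y_j$ is bounded and at least $\varepsilon I$, and $Y_2-Y_1$ has finite rank.

Give the rows supported on $t\le\tau$ the inner product $aY_1b^*$. The form $aY_2b^*$ is then represented by the identity plus a self-adjoint operator of finite rank. The range of the latter, together with the rows of $k_1$ and $k_2$, spans an invariant subspace of some finite dimension $N$. Diagonalizing on this subspace, we obtain a basis $(a_i)$ such that

$$a_iY_ja_l^*=\sigma_{ji}\delta_{il},\qquad \sigma_{ji}>0,\qquad \sigma_{1i}=\sigma_{2i}=1\ \text{ for }i>N.$$

With $\eta_i=a_iy$, we also have $k_jy=\sum_{i\le N}d_{ji}\eta_i$ for some vectors $d_{ji}\in\mathbb R^m$.

For each $j$, begin with jointly Gaussian processes $x^\circ,w^\circ$ that have the moments of $\theta_j$, and let $\eta_i^\circ$ be the corresponding coordinates. Independently, draw a vector $\xi\in\mathbb R^N$ that equals $\pm R$ times the $i$th unit vector with probability $\sigma_{ji}/(2R^2)$ for each sign, and is zero otherwise. The constant $R$ is the same for both $j$, and is large enough for these probabilities to sum to at most one.

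The entries of $\xi$ have zero mean and the same covariance as $\eta_1^\circ,\dots,\eta_N^\circ$. On the closed linear span of $x^\circ,w^\circ$, consider the linear map that sends $\eta_i^\circ$ to $\xi_i$ for $i\le N$, and fixes the orthogonal complement of these variables. This map is an isometry. The images $x,w$ of $x^\circ,w^\circ$ therefore have a distribution in $\mathcal P(\theta_j)$.

Under this distribution, $\eta_i=\xi_i$ for $i\le N$. The remaining $\eta_i$ are independent standard Gaussian variables, independent of $\xi$, for either value of $j$. The Wiener error $s-k_jy$ is fixed by the isometry, because it is orthogonal to all of the observations. It is thus a zero-mean Gaussian vector independent of all the $\eta_i$, and so $E(s\mid\eta,j)=\sum_{i\le N}d_{ji}\eta_i$.

The observations and the $\eta_i$ are mean-square limits of linear combinations of one another, with coefficients that do not depend on $j$. Under the mixture they therefore generate the same $\sigma$-field, up to null sets.

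At most one of $\eta_1,\dots,\eta_N$ is nonzero. If it is $\eta_i$, then the posterior probability of $j$ is $\sigma_{ji}/(\sigma_{1i}+\sigma_{2i})$. Consequently

$$E(s\mid y_t,\ t\le\tau)=\sum_{i\le N}\frac{\sigma_{1i}d_{1i}+\sigma_{2i}d_{2i}}{\sigma_{1i}+\sigma_{2i}}\,\eta_i,$$

where both sides vanish if $\xi=0$. This is a filter in $\mathcal G$, as required. $\square$

## APPENDIX C: PROOF OF LEMMA 4

Suppose that (22) and (23) hold. Sum (22) along each half-line. The sums telescope, and $\xi_i\to0$ as $|i|\to\infty$. Each infinite sum in (21) is thus at most the corresponding term $P_\pm$ in (23), and so (21) is nonpositive.

Conversely, suppose that (21) is nonpositive. For a window $a=(\xi_{N-\beta+1},\dots,\xi_N)$, let $P_+(a)$ be the supremum of the first infinite sum in (21) over all square-summable continuations $\xi'$. Setting $\omega$ and all earlier entries to zero shows that this supremum is finite.

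The sum has the form

$$A(a)+2\langle Ba,\xi'\rangle-\langle T\xi',\xi'\rangle,$$

where $A$ is a quadratic form and $B,T$ are bounded operators. Finiteness of the supremum for every $a$ implies that $T\ge0$ and that the range of $B$ lies in the range of $T^{1/2}$. Hence

$$P_+(a)=A(a)+|(T^{1/2})^\dagger Ba|^2,$$

where $\dagger$ denotes the pseudoinverse. This is a quadratic form. Define $P_-$ in the same way.

Fixing the first entry of a continuation and maximizing over the others gives (22). Maximizing (21) over both continuations gives (23). $\square$
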